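\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Ex}{\mathsf{E}\,}
\newcommand{\opt}{\mathsf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Ent}{Ent}

\title{Constraint lower bounds for polynomial-size reformulations of conic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

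\begin{abstract}
A Gaussian random projection reduces a trace-bounded linear program in $n$ variables to $O(\varepsilon^{-2}\log n)$ constraints, and a trace-bounded semidefinite program of order $n$ to $O(\varepsilon^{-2}n)$ constraints. The optimal value changes by at most $\varepsilon$ times the norm of the dual solution times the largest possible residual. We prove that, for $n^{-1/2+\delta}\le\varepsilon\le\varepsilon_0$, both numbers are optimal in the worst case, up to constant factors, among all polynomial-size reformulations that do not depend on the cost vector. The reformulation may use any symmetric cone, any new variables and constraints, and any affine retrieval map. The constants depend on $\delta$ and on the degree of the polynomial. The hard instances have Gaussian constraints, and we show that their number can be reduced by a constant factor at most.
\end{abstract}

\section{Introduction}\label{s:intro}
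This paper concerns the limits of constraint reduction in Symmetric Conic Programming (SCP). Liberti, Poirion and Vu \cite{LPV} showed that the equality constraints of an SCP can be aggregated by a Random Projection (RP) with a controlled effect on the optimal value. Aggregation is a very restricted way to reformulate a program. One could also inspect the data, add variables, or pass from Linear Programming (LP) to Semidefinite Programming (SDP). We ask how many more constraints this freedom can save.

Let $\E$ be either $\R^n$ (the LP case) or the space $\mathbb{S}^n$ of real symmetric matrices (the SDP case). We identify $\R^n$ with the diagonal matrices. We write $\K$ for the cone of positive semidefinite (psd) elements, $e$ for the identity, $\|\cdot\|_2$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the spectral norm. Put
\[\B=\{x\in\K\mid\ip ex\le1\},\qquad \omega=\begin{cases}\log n&\text{in the LP case,}\\ n&\text{in the SDP case.}\end{cases}\]
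After scaling the trace bound to one and changing the sign of the cost, the primal/dual pair of \cite{LPV} is
\begin{align}
\opt(c)={}&\max\{\ip cx\mid Ax=b,\ x\in\B\},\tag{$P$}\\
&\min\{b^\top y+\nu\mid A^\top y+\nu e\succeq c,\ \nu\ge0\},\tag{$D$}
\end{align}
where $A:\E\to\R^m$. We assume that the feasible set $F$ of $(P)$ is non-empty. There is no duality gap, since $(D)$ is strictly feasible. Errors are measured against the largest residual
\[R=\max_{x\in\B}\|Ax-b\|_2.\]
For example, $R\le2$ for an LP in which $b$ and the columns of $A$ are unit vectors, as in \cite{VPL}.

\begin{defn}
A \emph{formulation} of size $N$ with $d$ constraints consists of a symmetric cone $\K'$ of dimension $N$, a system $\bar Az=\bar b$ of $d$ linear equations, and an affine map $\pi$ into $\E$. Its \emph{image} and its optimal value are
\[X=\{\pi(z)\mid z\in\K',\ \bar Az=\bar b\},\qquad h(c)=\sup_{x\in X}\ip cx.\]
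It is a \emph{relaxation} if $F\subseteq X\subseteq\B$. It is \emph{$\varepsilon$-accurate at $c$} if
\begin{equation}\label{eq:acc}
|h(c)-\opt(c)|\le\varepsilon R\|y^*\|_2
\end{equation}
for every optimum $(y^*,\nu^*)$ of $(D)$, and \emph{$\varepsilon$-accurate} if this holds for all $c\in\E$.
\end{defn}
An inequality counts as one constraint, through a slack variable. A formulation may depend on $A$ and $b$ in any way, and need not be efficiently computable. It may not depend on $c$. Otherwise the question would be trivial, since the single aggregated equation $y^{*\top}Ax=y^{*\top}b$ preserves the optimal value. The projected problem $(P_T)$ of \cite{LPV}, in which $Ax=b$ becomes $TAx=Tb$, is a formulation. So is $(P_T)$ followed by the retrieval step of \cite[Sect.~4.2]{LPV}.

The following upper bound is essentially known; compare \cite[Prop.~4.2]{LPV} and \cite[Thm.~3.2]{DX}. Its proof uses the matrix deviation inequality \cite[Thm.~9.1.1]{Ve}: if $G$ is a standard Gaussian matrix with $d$ rows, $g$ is a standard Gaussian vector and $S$ is a bounded set, then
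\begin{equation}\label{eq:dev}
\Ex\sup_{x\in S}\big|\|Gx\|_2-\sqrt d\,\|x\|_2\big|\le C\,\Ex\sup_{x\in S}|\ip gx|.
\end{equation}
The supremum on the left is a Lipschitz function of $G$ with constant $\rad(S)=\sup_{x\in S}\|x\|_2$, so Gaussian concentration applies to it.

\begin{prop}\label{prop:upper}
Let $T$ be a standard Gaussian matrix with $d\ge C'\omega/\varepsilon^2$ rows, where $C'$ is a universal constant. Then $(P_T)$ is an $\varepsilon$-accurate relaxation with probability at least $1-e^{-\omega}$.
\end{prop}
\begin{proof}
Let $S=A\B-b$. We have $\|b\|_2\le R$, and $\|Ax\|_2\le2R$ on $\B$. In the LP case $\|A^\top g\|$ is the maximum of $n$ variables $|\ip g{Ax}|$ with $x\in\B$. In the SDP case, by a $1/4$-net of the sphere, it is at most twice the maximum of $9^n$ such variables. The right hand side of \eqref{eq:dev} is therefore $O(R\sqrt\omega)$. With the stated probability, every feasible $x$ of $(P_T)$ thus has $\|Ax-b\|_2\le\varepsilon R$, and then $\ip cx\le y^{*\top}Ax+\nu^*\le\opt(c)+\varepsilon R\|y^*\|_2$.
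\end{proof}

Upper bounds of this kind were obtained for LP in \cite{VPL}. Theorem~3.5 of \cite{LPV} needs only $O(\varepsilon^{-2}\log m)$ rows for every symmetric cone, but it replaces $R$ by a quantity that can be far larger (see Sect.~\ref{s:explicit}). Dey and Xu \cite{DX} recently bounded the error on any convex domain by generic chaining. Related sketching methods appear in \cite{PW,BF}.

Two kinds of negative result are close to our question. The first concerns maps applied to the given data. It includes the phase transitions of Gaussian maps \cite{ALMT}, the Gelfand widths of the $\ell_1$ and trace-norm balls \cite{GG,CD}, and the optimality of the Johnson--Lindenstrauss lemma \cite{LN}. These results do not cover a change of cone and variables. The second concerns extended formulations \cite{Ya,GPT,BFPS}, where one bounds the size of the cone \cite{LRS,KL} or of its blocks \cite{Av}. Such bounds do not answer our question, because $(P)$ is already an exact formulation of polynomial size. We are not aware of earlier lower bounds on the number of equations in this situation.

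We show that Prop.~\ref{prop:upper} is optimal among all formulations of polynomial size. Fix $\delta>0$, let $A$ be Gaussian and $b=0$, and suppose that $m/\omega$ lies between a large multiple of $k^2$ and $n^{1-\delta}/k^2$. Let $\varepsilon$ be a small multiple of $\sqrt{\omega/m}$. With high probability, every $\varepsilon$-accurate formulation of size $n^k$ then has $\Omega(m/k^2)$ constraints (Thm.~\ref{thm:main}). The exponent $k$ may grow with $n$. For relaxations, the bound holds even if accuracy is required only on an exponentially small fraction of certain random costs. For fixed $k\ge2$ and $n^{-1/2+\delta}\le\varepsilon\le\varepsilon_0$, the worst-case number of constraints is consequently (Cor.~\ref{cor:main})
\[\Theta(\varepsilon^{-2}\log n)\ \text{ for LP},\qquad\Theta(\varepsilon^{-2}n)\ \text{ for SDP}.\]
In particular, no polynomial-size formulation extends the logarithmic LP guarantee, at the scale $R$, to SDP.

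The proof rests on the fact that the dual certificates of a formulation with $d$ constraints form a convex body of dimension about $d$. By a volume argument, a $2^{-O(d)}$ fraction of low-rank test costs share one certificate. An entropy argument then selects many such costs with orthogonal ranges, in such a way that their sum still has a small value in the formulation. In $(P)$, every such sum has a large value.

Sect.~\ref{s:form} puts formulations in a normal form and studies their certificates. Sect.~\ref{s:few} proves a deterministic obstruction for formulations with few constraints. Sect.~\ref{s:random} applies it to random SCPs. Sect.~\ref{s:explicit} treats the error scale of \cite{LPV} by an explicit instance and discusses the restrictions in our results.

\section{Formulations and their certificates}\label{s:form}
\subsection{A normal form}
A formulation is \emph{normal} if its cone is the psd cone of some order, one of its equations is $\tr W=1$, its feasible set $\W$ contains a positive definite matrix, and $\pi$ is linear.

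\begin{lem}\label{lem:normal}
Consider a formulation of size $N$ with $d$ constraints and non-empty bounded image $X$, and let $\eta>0$. There is a normal formulation of order at most $N+1$, with at most $d+1$ constraints, whose image is contained in $X$ and whose optimal value is at least $h(c)-\eta\|c\|$ for all $c$.
\end{lem}
\begin{proof}
The cone $\K'$ is the cone of squares of a formally real Jordan algebra $(\R^N,\circ)$ \cite{FK}. Since $\circ$ is symmetric and bilinear, $uu^\top\mapsto u\circ u$ extends to a linear map on $\mathbb{S}^N$. It maps the psd cone onto $\K'$, so we may take the variable to be a psd matrix of order $N$.

Add a row and a column that are ignored by $\pi$ and by the equations, and impose $\tr W=\varrho$. As $\varrho\to\infty$ the images increase and exhaust $X$. By Dini's theorem their support functions converge to $h$ uniformly on $\|c\|\le1$. Fix a large $\varrho$ and rescale to trace one; the trace equation lets us make $\pi$ linear. Finally, restrict all matrices to the range of a feasible matrix of maximum rank. This range contains the range of every feasible matrix.
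\end{proof}

Until Sect.~\ref{s:obstruction} we work with a normal formulation. Let $\V$ be the span of its constraint matrices and $\ell=\dim\V$. For $Y\in\V$ the number $\ip YW$ is the same for all $W\in\W$; we call it $\val Y$. Note that $I\in\V$ and $\val I=1$. By Slater's condition, for every symmetric matrix $H$,
\begin{equation}\label{eq:dual}
\text{there is }Y\in\V\text{ with }Y\succeq H\text{ and }\val Y=\max_{W\in\W}\ip HW.
\end{equation}

We say that $H$ \emph{represents} $c\in\E$ if $\ip HW=\ip c{\pi(W)}$ on $\W$. Since $\W$ contains a positive definite matrix, two representatives of $c$ differ by an element of $\V$ of value zero.

If $X\subseteq\K$, then \emph{every $p\succeq0$ has a psd representative}. To see this, let $H$ represent $p$ and apply \eqref{eq:dual} to $-H$. We obtain $Y\succeq-H$ with $\val Y\le0$, and $H+Y-(\val Y)I$ is psd and represents $p$. This representative need not depend linearly on $p$, which is the main difficulty in the SDP case.

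\subsection{The body of certificates}
For $\beta>0$ let
\[\Y_\beta=\{Y\in\V\mid Y\succeq0,\ \val Y\le\beta\}=\beta\Y_1.\]
This convex set has non-empty interior in $\V$. It is compact because $\W$ contains a positive definite matrix. The next two lemmas apply classical volume arguments to it (cf.~\cite{RZ,St}).

\begin{lem}\label{lem:common}
Let $\mu$ be a finite measure on $\Xi$. Let ``$Y$ certifies $\xi$'' be a measurable relation on $\V\times\Xi$ that is preserved when $Y$ increases in the psd order. If every $\xi$ is certified by some element of $\Y_\beta$, then a single $Y_1\in\Y_{2\beta}$ certifies a set of measure at least $2^{-\ell}\mu(\Xi)$.
\end{lem}
\begin{proof}
If $Y\in\Y_\beta$ certifies $\xi$, then so does every element of $Y+\Y_\beta\subseteq\Y_{2\beta}$. A uniformly random element of $\Y_{2\beta}$ therefore certifies $\xi$ with probability at least $2^{-\ell}$. Now average over $\xi$.
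\end{proof}

\begin{lem}\label{lem:classes}
There are $Y_0\in\Y_\beta$ and a partition of $\Y_\beta$ into at most $4^\ell$ classes such that $Y-Y'\preceq4Y_0$ whenever $Y,Y'$ are in the same class.
\end{lem}
\begin{proof}
Write $\Y=\Y_\beta$. By Fubini's theorem,
\[\int_\Y\vol\big(\Y\cap(2Y-\Y)\big)\,dY=2^{-\ell}(\vol\Y)^2.\]
So for some $Y_0\in\Y$ the symmetric convex set $\Delta=(\Y-Y_0)\cap(Y_0-\Y)$ has volume at least $2^{-\ell}\vol\Y$. Every element of $\Delta$ is $\preceq Y_0$. Take a maximal family of disjoint translates of $\Delta$ with centres in $\Y$. They lie in $2\Y-Y_0$, so there are at most $4^\ell$ of them. By maximality, every point of $\Y$ differs from some centre by an element of $2\Delta$; assign it to one such centre. Two points with the same centre differ by an element of $4\Delta$.
\end{proof}

\section{Formulations with few constraints}\label{s:few}
Let $Y\in\V$ be positive definite. We call a pair of costs $(c,p)$ \emph{$Y$-admissible} if $h(p)\le\val Y$, and $c$ and $p$ have representatives $D$ and $M$ with
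\[-M\preceq D\preceq M,\qquad D\preceq Y.\]
We first show that many admissible costs can be added up with little increase in value. We then show that admissible costs are plentiful when $\ell$ is small.

\subsection{Sums of admissible costs}
The potential used below is that of matrix multiplicative weights \cite{AK}. Entropy arguments of this type were applied to semidefinite lifts in \cite{LRS}.

\begin{prop}\label{prop:sum}
Let the formulation have order at most $N+1$, and let $\nu=\val Y$. Suppose that in each of $J$ rounds we are given a point $x_j\in X$, and that we can always answer with a $Y$-admissible pair $(c_j,p_j)$ such that $\ip{p_j}{x_j}\le\tau$. Answers may depend on earlier rounds. Then, for every $\lambda>0$, the points can be given in such a way that
\begin{equation}\label{eq:sum}
h(c_1+\dots+c_J)\le\nu+\frac{2\nu\log(N+1)}\lambda+\frac{2e^\lambda J^2\tau}\lambda.
\end{equation}
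\end{prop}
\begin{proof}
Change variables to $\sigma=Y^{1/2}WY^{1/2}/\nu$, and replace each representative $H$ by $Y^{-1/2}HY^{-1/2}$. The new feasible set $\Sigma$ is an affine section of the psd cone. It consists of matrices of trace one and contains a positive definite matrix. For an admissible pair we now have $\pm D\preceq M$ and $D\preceq I$. If $\sigma$ corresponds to $x\in X$, then $\ip cx=\nu\ip D\sigma$ and $\ip px=\nu\ip M\sigma$.

Let $\Phi$ be obtained from $M$ by applying $\xi\mapsto\min(1,J\xi)$ to its eigenvalues. We claim that
\begin{equation}\label{eq:trunc}
D\preceq M/J+2\Phi.
\end{equation}
Write $u=u_1+u_2$, where $u_1$ is the component in the eigenspaces of $M$ with eigenvalue at least $1/J$. By polarization, $\pm D\preceq M$ gives $2u_1^\top Du_2\le u_1^\top Mu_1/J+Ju_2^\top Mu_2$. Hence
\[u^\top Du\le\|u_1\|_2^2+u_1^\top Mu_1/J+(J+1)u_2^\top Mu_2\le u^\top(M/J+2\Phi)u,\]
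which proves \eqref{eq:trunc}.

Let $\Ent(\sigma)=-\tr(\sigma\log\sigma)$, which lies in $[0,\log(N+1)]$, and define
\[\Psi(H)=\max_{\sigma\in\Sigma}\big(\ip H\sigma+\Ent(\sigma)\big).\]
The maximizer $\sigma_H$ is positive definite, because the entropy has infinite inward slope at singular matrices. By first-order optimality, $\ip{H-\log\sigma_H}\sigma$ is constant on $\Sigma$, and its value at $\sigma_H$ is $\Psi(H)$. For $0\preceq\Phi\preceq I$, the Gibbs variational principle and the Golden--Thompson inequality give
\begin{align*}
\Psi(H+\lambda\Phi)-\Psi(H)&=\max_{\sigma\in\Sigma}\big(\ip{\log\sigma_H+\lambda\Phi}\sigma+\Ent(\sigma)\big)\\
&\le\log\tr e^{\log\sigma_H+\lambda\Phi}\le\log\tr(\sigma_He^{\lambda\Phi})\le e^\lambda\ip\Phi{\sigma_H}.
\end{align*}
The last step uses $e^{\lambda\Phi}\preceq I+e^\lambda\Phi$.

In round $j$, let $H=\lambda\sum_{i<j}\Phi_i$ and let $x_j$ be the point corresponding to $\sigma_H$. Then $\ip{\Phi_j}{\sigma_H}\le J\ip{M_j}{\sigma_H}\le J\tau/\nu$. Summing over the rounds, we get
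\[\lambda\max_{\sigma\in\Sigma}\Big\langle\sum_j\Phi_j,\sigma\Big\rangle\le\Psi\Big(\lambda\sum_j\Phi_j\Big)\le\log(N+1)+\frac{e^\lambda J^2\tau}\nu.\]
By \eqref{eq:trunc}, $h(\sum_jc_j)\le\frac1J\sum_jh(p_j)+2\nu\max_\sigma\ip{\sum_j\Phi_j}\sigma$, and \eqref{eq:sum} follows.
\end{proof}

\subsection{Existence of admissible costs}
Write $c=c_+-c_-$ for the decomposition into positive and negative parts, and let $\kappa=10^{-5}$. We call $c$ \emph{$s$-flat} if
\[\|c\|\le1,\qquad\operatorname{rank}c\le4s,\qquad\|c_+\|_2^2\ge\kappa s.\]
A sum of $J$ costs that are $s$-flat and have mutually orthogonal ranges is $sJ$-flat.

For an integer $1\le s\le n$ we define a distribution $\mu_s$ of \emph{test costs} $p$. In the LP case, $p$ is the indicator vector of a uniformly random set of $s$ coordinates. In the SDP case,
\[p=p(U,V)=\tfrac12(UU^\top+VV^\top),\]
where $U,V\in\R^{n\times s}$ have independent centred Gaussian entries of variance $1/(9n)$, conditioned on $\|U\|,\|V\|\le1$. This event has probability at least $1-2e^{-n/2}$. In both cases $p\succeq0$, $\|p\|\le1$ and $\tr p\le s$, so $\|p\|_2\le\sqrt s$. In the LP case, ``subspace'' below means coordinate subspace.

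\begin{prop}\label{prop:exist}
Let $\delta\in(0,1)$, $\beta>0$ and $n\ge n_0(\delta)$. Suppose that $X\subseteq\K$ and
\[\varphi:=\mu_s\{p\mid h(p)\le\beta\}>2^{5\ell+2}e^{-\delta s\omega/7200}.\]
Then there is a positive definite $Y\in\V$ with $\val Y=30\beta$ that has the following property. For every subspace $L\subseteq\R^n$ of dimension at most $n^{1-\delta/2}$, there is a $Y$-admissible pair $(c,p)$ such that $c$ is $s$-flat, $p\succeq0$, $\tr p\le2s$, and both $c$ and $p$ vanish on $L$.
\end{prop}
\begin{proof}[Proof in the LP case]
Fix psd representatives $M_1,\dots,M_n$ of the coordinate vectors. Say that $Y$ certifies a set $S$ if $\sum_{i\in S}M_i\preceq Y$. By \eqref{eq:dual} and Lemma~\ref{lem:common}, some $Y_1\in\Y_{2\beta}$ certifies a fraction at least $2^{-\ell}\varphi$ of all $s$-sets. Add a positive multiple of $I$ to $Y_1$ to obtain $Y$ with $\val Y=30\beta$.

The fraction of $s$-sets with at least half of their elements in $L$ is at most $2^s(n^{-\delta/2})^{s/2}\le e^{-\delta s\omega/8}<2^{-\ell}\varphi$. So some certified set $S$ has $|S\setminus L|\ge s/2$. Let $c=p$ be the indicator of $S\setminus L$, and take $D=M=\sum_{i\in S\setminus L}M_i\preceq Y$.
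\end{proof}

\begin{proof}[Proof in the SDP case]
\emph{Step 1: a common certificate.} Let $\Xi$ be the set of pairs $(U,V)$ with $\|U\|,\|V\|\le1$ and $h(p(U,V))\le\beta$. Its unconditioned Gaussian measure is at least $\varphi/2$. Put
\[c(U,V)=\tfrac12(UV^\top+VU^\top).\]
The psd matrices $\frac14(U\pm V)(U\pm V)^\top$ have sum $p(U,V)$ and difference $c(U,V)$. Take psd representatives of both and use \eqref{eq:dual}. For each pair in $\Xi$ we obtain representatives $D$ of $c(U,V)$ and $M$ of $p(U,V)$, and a matrix $\bar Y$, with
\begin{equation}\label{eq:DM}
\pm D\preceq M\preceq\bar Y\in\Y_\beta.
\end{equation}
Say that $Y$ certifies $(U,V)$ if $c(U,V)$ has \emph{some} representative $H$ with $\pm H\preceq Y$. This relation is closed. By Lemma~\ref{lem:common}, some $Y_1\in\Y_{2\beta}$ certifies a set of measure at least $2^{-\ell-1}\varphi$. Let $\Xi_1$ be the set of all pairs in $\Xi$ certified by $Y_1$.

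Apply Lemma~\ref{lem:classes} to $\Y_{3\beta}$ to get $Y_0$ and a partition. The matrix $2Y_1+8Y_0$ has value at most $28\beta$. Add a positive multiple of $I$ to it to obtain $Y$ with $\val Y=30\beta$. This $Y$ does not depend on $L$.

\emph{Step 2: avoiding $L$.} Choose subspaces $L_1,L_2$ of dimension $n_1=\lfloor n/4\rfloor\ge n/5$, orthogonal to each other and to $L$. For fixed $V$, the set $\{U\mid(U,V)\in\Xi_1\}$ is convex and symmetric. Indeed, $c(U,V)$ is linear in $U$, and $h(p(U,V))$ is even and convex in $U$ because $X\subseteq\K$. The same holds with $U$ and $V$ exchanged.

Anderson's inequality \cite{An} says that translating a symmetric convex set does not increase its measure under a centred Gaussian law. Hence projecting the columns of $U$ onto $L_1$ does not decrease the probability of $\Xi_1$. Neither does then projecting the columns of $V$ onto $L_2$. From now on $U,V$ denote the projected Gaussian matrices, so
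\begin{equation}\label{eq:large}
\Prob[(U,V)\in\Xi_1]\ge2^{-\ell-1}\varphi.
\end{equation}

\emph{Step 3: many separated products.} We claim that, for every fixed matrix $B$,
\begin{equation}\label{eq:small}
\Prob\big[\|V\|\le1,\ \|UV^\top-B\|_2^2\le s/8100\big]\le2e^{-ns/7200}.
\end{equation}
For independent standard Gaussians $g_i$ and weights $a_i\ge0$, \cite[Lemma~1]{LM} gives
\[\Prob\Big[\sum_ia_ig_i^2\le\frac12\sum_ia_i\Big]\le\exp\Big(-\frac{\sum_ia_i}{16\max_ia_i}\Big).\]
Since $\Ex\|V\|_2^2\ge s/45$, we have $\|V\|_2^2\ge s/90$ except with probability $e^{-ns/80}$. Fix such a $V$ with $\|V\|\le1$. By Anderson's inequality we may take $B=0$. Now $\|UV^\top\|_2^2$ has the form $\sum_ia_ig_i^2$ with $\sum_ia_i\ge s/4050$ and $\max_ia_i\le1/(9n)$. This proves \eqref{eq:small}.

Among the pairs of $\Xi_1$ with the columns of $U$ in $L_1$ and those of $V$ in $L_2$, take a maximal family whose products $UV^\top$ have pairwise squared distances greater than $s/8100$. By \eqref{eq:large} and \eqref{eq:small}, the family has at least $2^{-\ell-2}\varphi e^{ns/7200}>16^\ell$ members.

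\emph{Step 4: one representative with both bounds.} The cost $c(U,V)$ of each member has two representatives: $D$, which satisfies \eqref{eq:DM}, and $H$, which satisfies $\pm H\preceq Y_1$. Their difference $Z=D-H$ lies in $\V$ and has value zero. Therefore both
\[\bar Y\qquad\text{and}\qquad Z+\bar Y+Y_1=(D+\bar Y)+(Y_1-H)\]
lie in $\Y_{3\beta}$. By the pigeonhole principle, there are two members $(U,V)$ and $(U',V')$ for which both of these matrices fall in the same respective classes. Then $Z-Z'\preceq8Y_0$, and so
\[D-D'=(H-H')+(Z-Z')\preceq2Y_1+8Y_0\preceq Y,\qquad\pm(D-D')\preceq M+M'.\]
Let $c=c(U,V)-c(U',V')$ and $p=p(U,V)+p(U',V')$. Since $h(p)\le2\beta$, this pair is $Y$-admissible. Both costs vanish on $L$, and $\tr p\le2s$. As $L_1\perp L_2$, the non-zero eigenvalues of $c$ are $\pm\frac12$ times the non-zero singular values of $UV^\top-U'V'^\top$. Thus $\|c\|\le1$, $\operatorname{rank}c\le4s$ and $\|c_+\|_2^2>s/32400\ge\kappa s$.
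\end{proof}

\subsection{The obstruction}\label{s:obstruction}
We return to arbitrary formulations. If one with few constraints gives a large value to all flat costs of a certain rank, then it must also give a large value to almost all test costs of much smaller rank.

\begin{thm}\label{thm:core}
Let $\alpha,\delta\in(0,1)$, $n\ge n_0(\alpha,\delta)$ and $k\ge1$. Let $s,J$ be positive integers with $sJ^2\le n^{1-\delta}$. Consider a formulation of size at most $n^k$ with $d$ constraints, such that $X\subseteq2\B$ and $h(c)\ge2\alpha$ for every $sJ$-flat $c$. Then
\[\mu_s\Big\{p\ \Big|\ h(p)\le\frac{\alpha\delta}{1000k}\Big\}\le2^{5d+7}e^{-\delta s\omega/7200}.\]
\end{thm}
\begin{proof}
Suppose not. Let $\beta=\alpha\delta/(1000k)$ and $q=n^{1-\delta/2}$. Pass to the normal formulation of Lemma~\ref{lem:normal} with $\eta=\alpha$. This does not increase $h$, and it leaves $h(c)\ge\alpha$ for all $sJ$-flat $c$. Since $\ell\le d+1$, Prop.~\ref{prop:exist} provides a matrix $Y$ of value $\nu=30\beta$.

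We answer in round $j$ of Prop.~\ref{prop:sum} as follows. Let $L$ be spanned by the ranges of $c_1,\dots,c_{j-1}$ and by the eigenvectors of $x_j$ with eigenvalue above $4/q$. Since $\tr x_j\le2$, we have $\dim L\le4sJ+q/2\le q$ for large $n$. Take the pair $(c_j,p_j)$ given by Prop.~\ref{prop:exist}. It satisfies $\ip{p_j}{x_j}\le\tau:=8s/q$.

The $c_j$ have mutually orthogonal ranges, so their sum is $sJ$-flat. Choose $\lambda=\frac\delta4\log n$, and note that $\log(N+1)\le2k\log n$. Then \eqref{eq:sum} gives
\[\alpha\le30\beta\Big(1+\frac{16k}\delta\Big)+\frac{16sJ^2n^{\delta/4}}{q\lambda}\le0.51\,\alpha+\frac{16n^{-\delta/4}}\lambda,\]
which is false for large $n$.
\end{proof}

\section{Incompressibility of random SCP constraints}\label{s:random}
In this section $b=0$, and the matrix of $A$ in an orthonormal basis of $\E$ has independent centred Gaussian entries of variance $1/m$. Fix $\delta\in(0,1)$, and put
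\[t=m/\omega,\qquad\rho=t^{-1/2},\qquad q=n^{1-\delta/2},\qquad\B_q=\{z\in\B\mid\|z\|\le1/q\}.\]
We assume that $1\le t\le n^{1-\delta}$ and that $n$ is large in terms of $\delta$.

\subsection{Optimal values of the random program}
We need two properties of $A$. They are versions of the restricted isometry and quotient properties of compressed sensing (see \cite{Wo}).

\begin{lem}\label{lem:random}
There are a universal constant $C_0\ge1$ and $\gamma=\gamma(\delta)\in(0,1]$ such that, with probability at least $1-2e^{-\omega}$:
\begin{enumerate}
\item[(a)] $\big|\|Ax\|_2-\|x\|_2\big|\le C_0\rho$ for all $x\in\B$;
\item[(b)] $A\B_q$ contains the Euclidean ball of radius $\gamma\rho$ centred at the origin.
\end{enumerate}
\end{lem}
\begin{proof}
For a standard Gaussian $g\in\E$ we have $\Ex\|g\|=O(\sqrt\omega)$. So (a) follows from \eqref{eq:dev} and concentration, with failure probability $e^{-\omega}$.

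Let $w(S)=\Ex\sup_{z\in S}\ip gz$. We claim that $w(\B_q)\ge3\gamma\sqrt\omega$ for a suitable $\gamma$. In the LP case, split the coordinates into $\lceil q\rceil$ groups of size at least $n^{\delta/4}$, and put weight $1/\lceil q\rceil$ on the largest entry of $g$ in each group. This gives $\Omega(\sqrt{\delta\log n})$. In the SDP case, let $z$ be $1/n$ times the projector onto the range of $g_+$. This gives $\Ex\tr(g_+)/n=\Omega(\sqrt n)$.

For a standard Gaussian matrix $G$ with $m$ rows and a compact set $S$, Gordon's min-max inequality \cite{Go} yields
\[\Ex\min_{\|y\|_2=1}\max_{z\in S}y^\top Gz\ge w(S)-\sqrt m\,\rad(S).\]
Take $G=\sqrt mA$ and $S=\B_q$. Then $\rad(S)\le q^{-1/2}$ and $\sqrt{m/q}\le\gamma\sqrt\omega$. By concentration, the min-max is at least $\gamma\sqrt\omega$, except with probability $e^{-\gamma^2\omega q/2}\le e^{-\omega}$. The support function of the compact convex set $A\B_q$ is then at least $\gamma\rho$ on the unit sphere, which is (b).
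\end{proof}

\begin{lem}\label{lem:values}
Assume (a) and (b), and let $\alpha=\gamma\kappa/(160C_0)$. Then:
\begin{enumerate}
\item[(i)] $R\le2C_0$, and $\opt(c)\le C_0\rho\|c\|_2$ for all $c$;
\item[(ii)] $(D)$ has an optimum for every $c$, and every optimum satisfies $\gamma\rho\|y^*\|_2\le\opt(c)+\|c_-\|$;
\item[(iii)] $\opt(c)\ge4\alpha$ whenever $c$ is $u$-flat with $t/2\le u\le t$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from (a), which gives $\|x\|_2\le C_0\rho$ on $F$.

For (ii), let $(y,\nu)$ be feasible in $(D)$. By (b) there is $z\in\B$ with $y^\top Az=-\gamma\rho\|y\|_2$. Then $-\|c_-\|\le\ip cz\le\nu-\gamma\rho\|y\|_2$. So the sublevel sets of $(D)$ are compact, and the bound follows from $\nu^*=\opt(c)$.

For (iii), let $x=c_+/(4t)\in\B$. Then $\ip cx\ge\kappa/8$ and $\|x\|_2\le\rho/2$, whence $\|Ax\|_2\le2C_0\rho$. Let $\zeta=\gamma/(2C_0)$. By (b) there is $z\in\B_q$ with $Az=-\zeta Ax$, and $|\ip cz|\le4t/q$. The point $(\zeta x+z)/2$ is feasible, so for large $n$
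\[\opt(c)\ge\zeta\kappa/16-2t/q\ge\zeta\kappa/20=4\alpha.\qedhere\]
\end{proof}

\subsection{Optimality of random projections}
\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there are $a\in(0,1)$ and $n_0$ for which the following holds in both the LP and the SDP case. Let $n\ge n_0$, $k\ge1$,
\[\frac{k^2}a\le\frac m\omega\le\frac{n^{1-\delta}}{k^2},\qquad0<\varepsilon\le a\sqrt{\frac\omega m},\]
and let $(P)$ be the random program above. With probability at least $1-2e^{-\omega}$, every formulation of size at most $n^k$ with $d\le am/k^2$ constraints has both of these properties:
\begin{enumerate}
\item[(1)] it is not $\varepsilon$-accurate;
\item[(2)] if it is a relaxation, it is $\varepsilon$-accurate at a random cost $p\sim\mu_s$ with probability at most $e^{-am/k^2}$. Here $s$ depends only on $\delta$, $k$ and $m/\omega$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (a) and (b) of Lemma~\ref{lem:random}, and set
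\[C_1=\Big(\frac{4000C_0}{\alpha\delta}\Big)^2,\qquad a=\min\Big\{\frac{\alpha\gamma}{2C_0},\frac\delta{288000\,C_1}\Big\},\qquad s=\Big\lfloor\frac t{C_1k^2}\Big\rfloor,\qquad J=\Big\lfloor\frac ts\Big\rfloor.\]
Since $t\ge k^2/a\ge C_1k^2$, we have $s\ge t/(2C_1k^2)$ and $t/2\le sJ\le t$. Moreover $sJ^2\le2C_1k^2t\le n^{1-\delta/2}$ for large $n$. By Lemma~\ref{lem:values}(i) and (ii), accuracy at $c$ implies
\begin{equation}\label{eq:rel}
|h(c)-\opt(c)|\le\alpha\big(\opt(c)+\|c_-\|\big).
\end{equation}

Suppose that the formulation is either $\varepsilon$-accurate or a relaxation. We claim that $X\subseteq2\B$ and that $h\ge2\alpha$ on $sJ$-flat costs. For a relaxation this follows from the definition and Lemma~\ref{lem:values}(iii).

Consider an accurate formulation. For $p\succeq0$ we have $\opt(-p)=0$, with dual optimum $(0,0)$. Hence $h(-p)=0$ by \eqref{eq:acc}, and $X\subseteq\K$ because $\K$ is self-dual. Next, \eqref{eq:rel} gives $h(e)\le2$, so $X\subseteq2\B$. Finally, \eqref{eq:rel} gives $h(c)\ge\opt(c)-2\alpha\ge2\alpha$ for every $sJ$-flat $c$. This proves the claim.

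If the formulation is accurate at a test cost $p$, then by \eqref{eq:rel} and Lemma~\ref{lem:values}(i),
\[h(p)\le2\opt(p)\le2C_0\sqrt{s/t}\le\frac{\alpha\delta}{2000k}.\]
Apply Thm.~\ref{thm:core} with $\delta/2$ in place of $\delta$. Since $s\omega\ge m/(2C_1k^2)$ and $am/k^2\ge1$, this event has probability at most
\[2^{5d+7}e^{-\delta s\omega/14400}\le e^{9am/k^2}e^{-10am/k^2}=e^{-am/k^2}.\]
This proves (2). The bound is less than one, so it also proves (1).
\end{proof}

Part (2) covers guarantees that are stated, as in \cite{LPV,DX}, for one cost at a time. Take any randomized procedure that reads $A$ and outputs a relaxation within the above size and constraint bounds. By averaging, there is a fixed cost at which its output is $\varepsilon$-accurate with probability at most $e^{-am/k^2}$.

\begin{cor}\label{cor:main}
Fix $\delta\in(0,1/2)$ and $k\ge2$. There is $\varepsilon_0>0$ such that the following holds for large $n$ and $n^{-1/2+\delta}\le\varepsilon\le\varepsilon_0$. Let $d^*$ be the least $d$ such that every feasible $(P)$ over $\E$ has an $\varepsilon$-accurate formulation of size at most $n^k$ with at most $d$ constraints. Then
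\[d^*=\Theta(\omega/\varepsilon^2),\]
with constants depending only on $\delta$ and $k$. A Gaussian RP attains this order.
\end{cor}
\begin{proof}
The upper bound is Prop.~\ref{prop:upper}, since $(P_T)$ has size $\dim\E+1\le n^2$. For the lower bound apply Thm.~\ref{thm:main} with $m=\lfloor a^2\omega/\varepsilon^2\rfloor$. Here $m/\omega\le n^{1-2\delta}\le n^{1-\delta}/k^2$ for large $n$, and $m/\omega\ge k^2/a$ if $\varepsilon_0$ is small.
\end{proof}

\section{Explicit instances}\label{s:explicit}
\subsection{A larger error scale}
Theorem~3.5 of \cite{LPV} uses $O(\varepsilon^{-2}\log m)$ rows, and has $\max_{\|y\|_\infty\le1}\|A^\top y\|_{\E}+\|b\|_2$ in place of $R$, where $\|\cdot\|_\E$ is the Euclidean norm of the Jordan algebra. Its proof uses that norm only to bound eigenvalues. The theorem therefore remains valid with the smaller scale
\[R_\infty=\max_{\|y\|_\infty\le1}\|A^\top y\|+\|b\|_2\ \ge\ R.\]
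We show that no polynomial-size formulation that is accurate for all costs can improve the factor $\varepsilon^{-2}$ at this scale either. Consider the LP in $n=tr$ variables, divided into $t$ groups of size $r$, with the constraints
\begin{equation}\label{eq:groups}
x_{i1}+\dots+x_{ir}=1/t\qquad(i\le t).
\end{equation}
It has $R_\infty=1+t^{-1/2}\le2$.

\begin{thm}
There is a universal constant $C_2$ with the following property. Let $k\ge1$, $t\ge C_2k^2$, $r\ge t^3$ and $\varepsilon=1/(80\sqrt t)$. Suppose that a formulation of \eqref{eq:groups} of size at most $n^k$ is $\varepsilon$-accurate with $R_\infty$ in place of $R$. Then it has at least $t/(2C_2k^2)=\Omega(k^{-2}\varepsilon^{-2})$ constraints.
\end{thm}
\begin{proof}
The cost $e$ and the negatives of the coordinate vectors have dual optima with $y^*=0$. It follows that $X\subseteq\B$. Let $c$ be the indicator of a set of variables that meets exactly $u$ groups. The indicator of those groups, with $\nu=0$, is dual optimal, so
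\begin{equation}\label{eq:ind}
|h(c)-u/t|\le\tfrac1{40}\sqrt{u/t}.
\end{equation}
Put $s=\lfloor t/(C_2k^2)\rfloor$, $J=\lfloor t/(100s)\rfloor$ and $\beta=2\sqrt{s/t}$, and suppose that $d<s$. Pass to a normal formulation with $\eta=1/1600$; it has $\ell\le s$.

Fix psd representatives $M_{ij}$ of the coordinate vectors. By \eqref{eq:ind}, \eqref{eq:dual} and Lemma~\ref{lem:common}, some $Y_1\in\Y_{2\beta}$ satisfies $\sum_{i\in S}\sum_jM_{ij}\preceq Y_1$ for a fraction at least $2^{-s}$ of the sets $S$ of $s$ groups. Add a positive multiple of $I$ to obtain $Y$ with $\val Y=3\beta$.

We answer in Prop.~\ref{prop:sum} as follows, using at most $s$ new groups per round. At most $t/100$ groups have been used so far. The fraction of sets $S$ in which at least half of the groups are used is at most $2^s100^{-s/2}<2^{-s}$. So some certified $S$ has at least $s/2$ unused groups. In each of these select a variable at which the given point is smallest, and let $c_j=p_j$ be the indicator of the selected variables. This pair is $Y$-admissible, and we may take $\tau=1/r$.

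The sum of the $c_j$ is an indicator that meets at least $sJ/2\ge t/400$ groups. By \eqref{eq:ind}, its value in the normal formulation is at least $1/800-\eta=1/1600$. On the other hand $J^2/r\le t^3/n\le n^{-1/4}$. So \eqref{eq:sum} with $\lambda=\frac18\log n$ bounds this value by
\[3\beta(1+32k)+\frac{16n^{-1/8}}{\log n}\le\frac{198}{\sqrt{C_2}}+\frac{16n^{-1/8}}{\log n}.\]
As $n\ge C_2^4$, this is a contradiction for large $C_2$. Hence $d\ge s\ge t/(2C_2k^2)$.
\end{proof}
We make no optimality claim for the still larger scale defined by $\|\cdot\|_\E$.

\subsection{The restrictions on size and cone}
Some bound on the size is necessary, as Maurey's empirical method shows. In the LP case let $j=\lceil\varepsilon^{-2}\rceil$. For each $j$-tuple $\xi$ of vertices of $\B$, let $x_\xi$ be its average and introduce a variable $z_\xi\ge0$. Set
\[\sum_\xi z_\xi=1,\qquad\sum_\xi z_\xi\|Ax_\xi-b\|_2^2\le R^2/j,\qquad\pi(z)=\sum_\xi z_\xi x_\xi.\]
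Sampling $j$ independent vertices with mean $x\in F$ shows that the image contains $F$. By convexity, every point of the image has residual at most $\varepsilon R$. So every feasible LP $(P)$ has an $\varepsilon$-accurate relaxation with two constraints and size $n^{O(1/\varepsilon^2)}$. Our lower bounds reach size $n^{\Omega(1/\varepsilon)}$ for small fixed $\varepsilon$. We do not know the exact dependence on $k$.

The choice of the original cone also matters. Let $\K$ be a single second-order cone. Its section $\K\cap\{x\mid Ax\in\R b\}$ is linearly isomorphic to a second-order cone, a ray or a point. Hence $(P)$ has an exact formulation with two constraints, and no analogue of Cor.~\ref{cor:main} holds. The optimal number of constraints when the original cone is a product of many second-order cones remains open.

\end{document}
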